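# A critical forced fraction for torus breakdown in rapidly forced excitatory–inhibitory neural populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contreras-Aso, Marín-Rodríguez and Mindlin found that forcing a fraction $p$ of a population of quadratic integrate-and-fire neurons with amplitude $A$ is nearly equivalent to forcing all of it with amplitude $pA$. We prove that, in their mean-field model, this equivalence can fail for arbitrarily small $A$ and for $p$ arbitrarily close to one, provided the forcing is fast. We work in a fixed neighborhood of an attracting, nondegenerate homoclinic loop, and we prove that the model has such loops. Choose any $p_*\in(0,1)$. For every large frequency $\Omega$ outside a discrete set, there is a mean excitability, exponentially close to the homoclinic value, for which $p_*$ is a critical fraction, up to any prescribed tolerance. Suppose that raising the excitability of the forced population creates the collective rhythm. Then above $p_*$ a positive-measure set of exponentially small amplitudes produces a strange attractor, while below $p_*$ the rhythm stays on an invariant torus for every amplitude up to a constant times $\Omega$. For loops of the opposite orientation, the same holds with a horseshoe above $p_*$ and escape from the loop below it.

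> When a rhythmic stimulus reaches only some neurons, it is tempting to make up for the missing ones by turning up its strength. We show that this can be impossible. A fast stimulus shakes the collective rhythm, and it also makes the stimulated neurons more excitable on average. The second effect grows faster with the strength and can shield the rhythm from the first. In a suitably tuned network, a tiny input to all inhibitory neurons makes the rhythm chaotic, whereas an input to 99% of them never does, over a range of strengths as wide as we please.

## I. Introduction

A periodic stimulus to a neural population is described by its frequency, its strength and the share of cells that it reaches. The Ott–Antonsen reduction [1] and the firing-rate equations of Montbrió, Pazó and Roxin [2] allow all three to be studied in a few differential equations.

Uribarri and Mindlin [3] used this approach for a partially forced excitatory population. For Kuramoto networks, Moreira and de Aguiar [4] found, by simulation and approximate theory, that the force needed for entrainment scales as the inverse of the forced fraction. They also found a minimal fraction, reached when the force becomes comparable to the coupling.

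Contreras-Aso, Marín-Rodríguez and Mindlin [5] took the question to an excitatory–inhibitory network near a homoclinic bifurcation. Their simulations show locking, torus breakdown and chaos governed by the product $pA$. They explain this by an exact rewriting whose correction has order $p(1-p)A^2$. They argue that the equivalence extends to any dynamical regime if the input is weak, the fraction is not too small, and forced and unforced neurons contract toward each other.

Two other lines of work bear on this claim. Pyragas, Fedaravičius and Pyragienė [6] showed that fast uniform stimulation raises the effective excitability by $A^2/(2\Omega^2)$. Afraimovich and Shilnikov [7] reduced forced homoclinic loops to annulus maps, and Wang and Ott [8] proved that strange attractors occur near forced planar loops. In the latter theorem the frequency is fixed before the amplitude tends to zero, so the quadratic shift plays no role.

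In this work we control the return map uniformly in frequency, amplitude and fraction, so that the linear and quadratic effects can compete. The result is a critical fraction at any prescribed position in $(0,1)$, for fast forcing and a suitably tuned excitability. Unlike the threshold in [4], it occurs at arbitrarily weak forcing, with all three conditions proposed in [5] satisfied.

Section II introduces the model and Section III states the results. Section IV constructs the return map, and Section V completes the proofs. Three calculations are left to the appendices.

## II. Preliminaries and model

### A. Macroscopic variables

For $a\in\{e,i\}$, combine the mean voltage and the firing rate into $Z^a=v^a+\mathrm i\pi r^a$. The unforced model of [5] is

$$
\dot Z^a=(Z^a)^2+\eta_0^a+\mathrm i\Delta^a+J^{ae}s^e-J^{ai}s^i,\qquad
\tau^a\dot s^a=-s^a+w^a,\qquad \tau^a\dot w^a=-w^a+r^a. \tag{1}
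$$

A fraction $p$ of one population $b\in\{e,i\}$ receives the current $A\cos\Omega t$. Let $Z_f$ and $Z_u$ describe its forced and unforced parts, and put $Z^b=pZ_f+(1-p)Z_u$ and $d=Z_f-Z_u$. As in [5], the equation for $Z^b$ gains two terms:

$$
\begin{aligned}
\dot Z^b&=(Z^b)^2+\eta_0^b+\mathrm i\Delta^b+J^{be}s^e-J^{bi}s^i+pA\cos\Omega t+p(1-p)d^2,\\
\dot d&=\big(2Z^b+(1-2p)d\big)d+A\cos\Omega t.
\end{aligned}\tag{2}
$$

The other equations are unchanged, and the phase space has dimension ten. For $A=0$, the invariant subspace $d=0$ carries system (1).

### B. The homoclinic loop

Write $\eta_0^b=\eta_h+\mu$, and suppose that at $\mu=0$ system (1) has an orbit $\gamma$ homoclinic to a saddle $O$. Our first assumption makes the loop attracting, also in the mismatch $d$.

**(H1)** The saddle has a simple eigenvalue $\lambda>0$. Its other seven eigenvalues have real part less than $-\lambda$, and $2v^b<-\lambda$ at $O$.

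Let $\psi(t)$ be the exponentially decaying solution of the adjoint variational equation along $\gamma$. It is normal to the stable manifold, and we orient it toward the side where trajectories make another turn around the loop. With $\psi_v$ its $v^b$ component, define

$$
M(\Omega)=\int_{-\infty}^{\infty}\psi_v(t)e^{\mathrm i\Omega t}\,dt .
$$

**(H2)** The loop splits with nonzero speed in $\mu$, that is, $M(0)\ne0$.

We scale $\psi$ so that $\sigma=M(0)=\pm1$. The unforced rhythm exists on the side $\sigma\mu>0$.

The function $M$ is real analytic, so its zeros are isolated. Since the field is polynomial and $\gamma$ is bounded, $\psi$ extends to a complex strip and still decays exponentially there. Shifting the contour gives, for some $\beta>0$,

$$
|M(\Omega)|\le Ce^{-2\beta\Omega}. \tag{3}
$$

These assumptions can be met, as we prove in Appendix C.

**Proposition 1.** *Let $\Delta^e=\Delta^i=2$, $\tau^e=\tau^i>0$ and $(J^{ee},J^{ei},J^{ie},J^{ii})=\pi(10,3,12,2)$. A curve of homoclinic loops issues from $(\eta_0^e,\eta_0^i)=(-7,-10)$. Near that point they satisfy (H1) and (H2), with $\sigma=+1$ for inhibitory forcing and $\sigma=-1$ for excitatory forcing.*

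The saddle computed in [5] has leading eigenvalues near $0.98$ and $-1.19$, and $2v^i\approx-2.6$. This is consistent with (H1), but we do not prove the hypotheses for those parameters.

## III. Dynamics under heterogeneous forcing

Let $U\subset\mathbb R^{10}$ be a neighborhood of $\gamma\cup\{O\}$. Under forcing, $O$ continues to a periodic *saddle orbit*. We distinguish two regimes.

- **Torus in $U$.** In the phase space extended by the forcing phase, there is an attracting invariant two-torus whose return map is a circle homeomorphism. Every trajectory that stays in $U$ tends to this torus or to the saddle orbit. In particular, the topological entropy in $U$ is zero.
- **Strange attractor in $U$.** The return map has an ergodic Sinai–Ruelle–Bowen (SRB) measure, carried by trajectories in $U$, with one positive Lyapunov exponent and all others negative. Such a measure describes the statistics of a set of initial conditions of positive volume.

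### A. The critical fraction

Given $p_*\in(0,1)$ and an amplitude scale $A_\Omega>0$, set

$$
\mu=\frac{p_*A_\Omega^2}{2\Omega^2},\qquad \alpha=\frac{A}{A_\Omega},\qquad K=\frac{2p\alpha}{p_*+p\alpha^2}. \tag{4}
$$

The network, fixed by $\mu$, does not depend on $p$ or $A$. Note that

$$
\max_{A\ge0}K=\sqrt{p/p_*}.
$$

**Theorem 2.** *Assume (H1), (H2) and $\sigma=+1$, and fix $p_*,\delta\in(0,1)$. There are a neighborhood $U$ of the loop and constants $c,\Omega_0>0$ such that the following holds for every $\Omega\ge\Omega_0$ with $M(\Omega)\neq0$. Use (4) with*

$$
A_\Omega=\Omega^3|M(\Omega)|/\lambda .
$$

*(a) If $0\le A\le c\Omega$ and $K\le1-\delta$, there is a torus in $U$. When $p\le(1-\delta)^2p_*$, this covers every amplitude in $[0,c\Omega]$.*

*(b) If $(1+\delta)^2p_*\le p\le 1$, each of the two amplitude intervals on which $1<K<1+\delta$ contains a set of positive Lebesgue measure for which there is a strange attractor in $U$. These amplitudes satisfy $A<2A_\Omega\le Ce^{-\beta\Omega}$.*

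For example, take a loop from Proposition 1, with $p_*=0.995$ and $\delta=0.002$. For large $\Omega$, forcing all inhibitory neurons gives a strange attractor at an arbitrarily small amplitude. Forcing 99% of them leaves a torus for all amplitudes up to an arbitrarily large bound.

Loops of the other orientation also have a critical fraction, on the side without a rhythm.

**Theorem 3.** *Assume (H1), (H2) and $\sigma=-1$. With the quantifiers of Theorem 2, use (4) with $A_\Omega=\Omega^2|M(\Omega)|$, and let $0\le A\le c\Omega$.*

*(a) If $K\le1-\delta$, every trajectory that stays in $U$ tends to the saddle orbit.*

*(b) If $K\ge1+\delta$, the saddle orbit has a transverse homoclinic orbit, and there is a horseshoe in $U$.*

### B. Limits of the equivalence between amplitude and forced fraction

In both theorems the boundary $K=1$ is the curve

$$
p\,\alpha(2-\alpha)=p_*,\qquad\text{that is,}\qquad A=A_\Omega\Big(1\pm\sqrt{1-p_*/p}\Big). \tag{5}
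$$

For $A\ll A_\Omega$, this approaches the hyperbola $pA=p_*A_\Omega/2$, as the equivalence predicts. At $A=A_\Omega$ the curve turns back.

The equivalence also fails on the side that carries the rhythm, whichever orientation the loop has.

**Corollary 4.** *Assume (H1) and (H2), and fix $p\in(0,1)$. There is a neighborhood $U$ such that, for all large $\Omega$ with $M(\Omega)\ne0$, one can choose $\mu$ with $\sigma\mu>0$ and $A\le Ce^{-\beta\Omega}$ with the following property. One of the protocols $(p,A)$ and $(1,pA)$ gives a torus in $U$, and the other gives a strange attractor in $U$.*

## IV. The return map near the loop

Put $\epsilon=A/\Omega$, and let $|\mu|,|\epsilon|\le c$ and $p\in[0,1]$. Smooth convergence means convergence in $C^N$, for a fixed large $N$, in the phase variables, $t$ and $(\mu,p,\epsilon)$, uniformly in $t\in\mathbb R$.

We choose a small box size $\rho$ first, then $U$, and finally $c$ and $\Omega_0$. The symbol $o(1)$ denotes a quantity that tends uniformly to zero as $c\to0$ and $\Omega\to\infty$ with $\rho$ fixed. Constants in $O(\rho)$ are independent of $\rho$. Other constants may depend on it.

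### A. Averaging and local coordinates

Subtracting $\epsilon\sin\Omega t$ from $Z_f$ removes the forcing and replaces $Z_f^2$ by

$$
Z_f^2+\frac{\epsilon^2}{2}+\epsilon\Big(2Z_f\sin\Omega t-\frac\epsilon2\cos2\Omega t\Big).
$$

The averaged field $\bar X$ is therefore the unforced one, with the excitability of the forced group raised by $\epsilon^2/2$, as in [6]. After $N+1$ standard averaging steps [9], the field on a fixed neighborhood of the loop is

$$
X=\bar X(x)+\frac{\epsilon}{\Omega}X_1(x)+\frac{\epsilon}{\Omega^{N+1}}X_2(x,\Omega t).
$$

Here $X_1$ and $X_2$ depend on the parameters, and their derivatives are bounded uniformly in $\Omega$. Thus $X\to\bar X$ smoothly, including the time derivatives. The changes of variables move points by $O(\epsilon)$ and are the identity at $\epsilon=0$.

Regard $X$ as periodic with a period that is a multiple of $2\pi/\Omega$ and tends to $1$. Its period maps, with the initial time as a parameter, converge smoothly to the time-one map of $\bar X$. By the stable manifold theorem with parameters, the local stable and unstable manifolds converge smoothly as well. Subtracting their graphs gives coordinates $(y,z)\in\mathbb R\times\mathbb R^9$ in which

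$$
\dot y=\Lambda(y,z,t)\,y,\qquad \dot z=B(y,z,t)\,z. \tag{6}
$$

Let $\lambda_*=\lambda+o(1)$ be the time average of $\Lambda(0,0,t)$. Multiplying $y$ by the periodic factor $\exp\int_0^t(\lambda_*-\Lambda(0,0,t'))\,dt'$, we arrange that $\Lambda(0,0,t)\equiv\lambda_*$.

These coordinates converge smoothly to the time-independent ones built from $\bar X$, and agree with them at $\epsilon=0$. We let $\gamma$ leave the saddle along $y>0$.

### B. Splitting of the invariant manifolds

Consider the box $|y|,|z|\le\rho$ and the section $\Sigma=\{y=\rho,\ |z|\le\rho'\}$, with $\rho'\ll\rho$. Fix a time $T$ after which $\gamma$, starting on $\Sigma$, is back in the interior of the box. A trajectory through $z\in\Sigma$ at time $t$ reaches a point $(y_0,z_0)$ of the box at time $t_0=t+T$. Write

$$
y_0=C_0\big[D(t)+\langle\ell,z\rangle\big]. \tag{7}
$$

The vector $\ell$ depends on $(z,t)$ and the parameters, and $C_0>0$ is fixed below. The functions $D$, $\ell$ and $z_0$ converge smoothly to their time-independent counterparts for $\bar X$. In particular, $\partial_tz_0=o(1)$.

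At $z=0$ and $\mu=\epsilon=0$, the vector $\ell$ takes a value $\ell_0\neq0$. Indeed, the $y$ component of the time-$T$ map has nonzero differential, and this differential annihilates the direction of $\gamma$, which is transverse to $\Sigma$.

The central estimate is the following. Its error terms keep the factor $p$, and the exponentially small term is separated exactly.

**Lemma 5.** *There is a phase $\varphi$, independent of $t$, $\mu$ and $\epsilon$, such that*

$$
D(t)=\mu D_1+\tfrac12p\epsilon^2D_2+pA|M(\Omega)|\cos(\Omega t+\varphi). \tag{8}
$$

*Here $D_j=\sigma+o(1)$ and $\partial_tD_j=o(1)$, and the derivatives of $D_j$ in $(t,\epsilon)$ up to order three are bounded.*

*Proof.* Clearly $D\equiv0$ when $\mu=\epsilon=0$.

Also $D\equiv0$ when $\mu=p=0$, for every small $\epsilon$. In that case the eight variables other than $d$ obey (1). The unstable branch projects onto $\gamma$, and the local stable manifold is the full preimage of that of $O$. The branch therefore lands on the stable manifold.

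At $\mu=\epsilon=0$, the variational equation of (2) along $\gamma$ is block diagonal, so its decaying adjoint solution is $(\psi,0)$. By Melnikov's formula [10], the first variation of $y_0$ at $z=0$ is a positive multiple of the integral of the perturbing field against $(\psi,0)$. We take this multiple as $C_0$.

A near-identity change of variables adds only a total derivative to the integrand, so we may compute the integral directly in (2). At $\mu=\epsilon=0$ this gives

$$
\partial_\epsilon D=p\,\Omega|M(\Omega)|\cos(\Omega t+\varphi).
$$

For the splitting $\bar D$ of $\bar X$, the same formula gives $\partial_\mu\bar D=\sigma$ and $\partial_\epsilon^2\bar D=p\sigma$ there.

Now expand $D(t;\mu,p,\epsilon)$ in $\mu$, then in $\epsilon$, then in $p$. The two vanishing properties yield (8), with

$$
D_1=\int_0^1\partial_\mu D(t;x\mu,p,\epsilon)\,dx,\qquad
D_2=2\int_0^1\!\!\int_0^1(1-x)\,\partial_p\partial_\epsilon^2D(t;0,x'p,x\epsilon)\,dx\,dx'.
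$$

The claimed bounds follow because $D\to\bar D$ smoothly and $\bar D$ does not depend on $t$. ∎

### C. Passage near the saddle

If $y_0>0$, the trajectory leaves the box through $y=\rho$, at a time $\bar t$ and position $\bar z$. Put $u_0=\log y_0$. Appendix A proves the following.

**Lemma 6.** *As functions of $(u_0,t_0,z_0)$,*

$$
\partial_{t_0}\bar t=1+O(\rho),\qquad \partial_{u_0}\bar t=-1/\lambda+O(\rho).
$$

*All derivatives of $\bar t$ of orders one to three are bounded. For some $\nu>1$, the function $\bar z$ and its derivatives up to order three are $O(y_0^\nu)$. If $0<\epsilon\log(\rho/y_0)\le\rho$, these bounds also hold with $\log\epsilon$ included among the variables, and $\partial\bar t/\partial\log\epsilon=O(\rho)$.*

Composing with (7) defines the return map $\mathcal R(z,t)=(\bar z,\bar t)$, with time taken modulo $2\pi/\Omega$.

Choose $U$ so thin that it misses the face $y=-\rho$, meets the face $y=\rho$ only inside $\Sigma$, and forces every trajectory that remains in it to enter the box. A trajectory staying in $U$ then either tends to the saddle orbit, or crosses $\Sigma$ infinitely often with $y_0>0$ each time.

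## V. Persistence and breakdown of the torus

Set

$$
m=\sigma\big(\mu+\tfrac12p\epsilon^2\big).
$$

In Subsections A and B we assume that $m>0$ and $|\mu|+p\epsilon^2\le C_1m$, for a fixed $C_1$. We define

$$
K=\frac{\Omega\,pA|M(\Omega)|}{\lambda m}, \tag{9}
$$

which agrees with (4) in the setting of Theorem 2. With $\theta=\Omega t+\varphi$ and $K$ bounded, Lemma 5 gives

$$
D/m=1+o(1),\qquad D'/m=-\lambda K\sin\theta+o(1). \tag{10}
$$

### A. The invariant torus

**Proposition 7.** *Given $\delta$ and $C_1$, the constants can be chosen so that $K\le1-\delta$ implies a torus in $U$.*

*Proof.* Fix $1<\nu'<\nu$. By (7), (10) and Lemma 6, for small $\rho'$ and $m$,

$$
|\bar z|\le C(m+|z|)^\nu\le\tfrac12\max(|z|,m^{\nu'}).
$$

Every infinite orbit of $\mathcal R$ therefore enters the annulus $|z|\le m^{\nu'}$. There $y_0=C_0m(1+o(1))>0$. Hence the annulus is mapped into its interior, and its trajectories stay within $o(1)$ of the loop.

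On the annulus, (7) and (10) give $\partial_tu_0=-\lambda K\sin\theta+o(1)$ and $\partial_zu_0=O(1/m)$. With $\zeta=z/m$, the chain rule yields

$$
\partial_t\bar t=1+K\sin\theta+O(\rho)+o(1)\ge\delta/2,\qquad
|\partial_\zeta\bar t|\le C_2,\qquad
|\partial_t\bar\zeta|+|\partial_\zeta\bar\zeta|=O(m^{\nu-1}).
$$

Consider periodic graphs $\zeta=h(t)$ in the annulus with Lipschitz constant at most $\delta/(4C_2)$. Along such a graph, $\bar t$ increases at rate at least $\delta/4$. Its image is thus another such graph, with Lipschitz constant $o(1)$.

Two points with equal $t$, a distance $L$ apart, have images that differ by at most $C_2L$ in $t$ and by $o(1)L$ in $\zeta$. The vertical distance from a point to a graph is therefore multiplied by $o(1)$.

So the graph transform is a contraction, and its fixed graph attracts the whole annulus. On that graph, $\mathcal R$ is a circle homeomorphism. Its suspension is the torus. ∎

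### B. Strange attractors

We use the following special case of the theorem of Wang and Young [11], with the Misiurewicz criterion of [12]. See also [13, Sec. 4].

**Rank-one theorem.** *Let $F_\omega(\theta,\zeta)$ be a smooth family of maps from $\mathbb S^1\times\{|\zeta|\le1\}$ to $\mathbb S^1$, and let $g_\omega=F_\omega(\cdot,0)$. Suppose that at $\omega=\omega_*$:*

1. *$g_\omega$ has negative Schwarzian derivative and a nonempty set of critical points, all nondegenerate. All its cycles are repelling, and each critical value is a periodic point.*
2. *Each critical value and the continuation of that periodic point have different derivatives in $\omega$.*
3. *$\partial_\zeta F_\omega\ne0$ at the critical points.*

*Consider a family of embeddings of $\mathbb S^1\times\{|\zeta|\le1\}$ into itself, each with Jacobian determinant varying by at most a fixed factor. If it is sufficiently $C^3$-close to $(F_\omega,0)$ in $(\theta,\zeta,\omega)$, then it has an ergodic SRB measure, with a positive Lyapunov exponent, for a positive-measure set of $\omega$.*

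Our limit family will be the Arnold family, for which Appendix B verifies the hypotheses.

**Lemma 8.** *There are $K_*>1$, arbitrarily close to $1$, such that $g_\omega(\theta)=\theta+\omega-K_*\cos\theta$ satisfies conditions 1 and 2 at some $\omega_*$.*

**Proposition 9.** *Given such a $K_*$ and $C_1$, the constants can be chosen so that the following holds. Suppose that at the amplitude $A_0$ we have $K=K_*$, $p\ge1/C_1$ and $p\epsilon^2\ge m/C_1$. Then, with $\mu$, $p$ and $\Omega$ fixed, a positive-measure set of amplitudes $A=A_0(1+O(1/\Omega))$ gives a strange attractor in $U$.*

*Proof.* Let $m_0$ and $\epsilon_0$ be the values at $A_0$. By assumption, $m_0$ is comparable to $\epsilon_0^2$. By (9), $\epsilon_0$ is then comparable to $\Omega^2|M(\Omega)|$. Hence (3) gives

$$
\Omega m_0^{\nu-1}\to0,\qquad \epsilon_0|\log m_0|\to0. \tag{11}
$$

Also $\kappa=\sigma p\epsilon_0^2/m_0$ satisfies $1/C_1\le|\kappa|\le C_1$.

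Rescale by

$$
A=A_0e^{\xi/\Omega},\qquad t=\frac{\theta-\varphi}{\Omega},\qquad z=\frac{\lambda m_0}{\Omega|\ell_0|}\,\zeta .
$$

Here $|\zeta|\le1$, and $\theta$ and $\xi$ lie in bounded intervals independent of $\rho$. Let $\zeta_1$ be the component of $\zeta$ along $\ell_0$. By (7) and Lemma 5, the following hold in $C^3(\theta,\zeta,\xi)$, up to additive constants:

$$
\Omega u_0=\kappa\xi+\lambda K_*\cos\theta+\lambda\zeta_1+o(1),\qquad
\Omega t_0=\theta,\qquad \Omega z_0=o(1),\qquad \Omega\log\epsilon=\xi .
$$

By (11), all of Lemma 6 applies. When we differentiate $\Omega\bar t$ by the chain rule, every term containing a second or third derivative of $\bar t$ carries a factor $1/\Omega$. Therefore, in $C^3$,

$$
\bar\theta=\theta+\omega-K_*\cos\theta-\zeta_1+O(\rho)+o(1),\qquad
\bar\zeta=O(\Omega m_0^{\nu-1})=o(1), \tag{12}
$$

where $\omega=\text{const}-\kappa\xi/\lambda$ modulo $2\pi$. A bounded interval of $\xi$ covers a fixed neighborhood of $\omega_*$. The term $-\zeta_1$ gives condition 3.

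The maps are embeddings, since they are first-return maps of a flow. To bound their distortion, note that in the box the divergence of the field is a periodic function of time plus $O(y+|z|)$. The latter term has bounded integral, and the return times differ by $O(1/\Omega)$. Liouville's formula then bounds the ratio of the Jacobian determinants at any two points.

For small $\rho$ and large $\Omega$, the rank-one theorem applies. Finally, (12) is close to a map of rank one and so contracts two-dimensional areas. All exponents other than the positive one are therefore negative. ∎

### C. Proofs of the main results

*Proof of Theorem 2.* Here $\mu>0$ and $\mu\to0$ by (3). Also $\mu+p\epsilon^2\le2m$, and (9) reduces to (4). Part (a) is Proposition 7.

For (b), take $K_*\in(1,1+\delta)$ from Lemma 8. Each of the two intervals contains an amplitude with $K=K_*$. Since $K>1$, this amplitude has $p_*/2<\alpha<2$. Moreover $p\ge p_*$ and $p\epsilon^2/m=\alpha K_*\ge p_*/2$. Proposition 9 applies, and for large $\Omega$ its amplitudes stay in the same interval. ∎

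*Proof of Theorem 3.* Now $m<0$. With $K$ as in (4), Lemma 5 gives

$$
D/|m|=-1+K\cos\theta+o(1),\qquad D'/|m|=-\Omega K\sin\theta+o(1).
$$

If $K\le1-\delta$, then $D\le-\delta|m|/2$. Suppose that a trajectory has infinitely many successive positive values $y^{(n)}$ of $y_0$. These are small, so (7) and Lemma 6 give

$$
y^{(n+1)}\le-\tfrac12C_0\delta|m|+C\big(y^{(n)}\big)^\nu\le-\tfrac12C_0\delta|m|+\tfrac12y^{(n)}.
$$

No positive sequence satisfies this, which proves (a).

If $K\ge1+\delta$, then $D$ changes sign. At a zero, $\sin\theta$ is bounded away from $0$, so $D'\ne0$. The unstable manifold thus crosses the stable one transversally, along an orbit in $U$. The Smale–Birkhoff theorem [10] gives (b). ∎

*Proof of Corollary 4.* If $\sigma=+1$, apply Theorem 2 with $p<p_*<1$ and small $\delta$. Part (b) gives a chaotic uniform amplitude $A'$, and part (a) applies to the protocol $(p,A'/p)$.

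If $\sigma=-1$, put $A_\Omega=\Omega^3|M(\Omega)|/\lambda$, $\mu=-A_\Omega^2/(2\Omega^2)$ and $A=\alpha A_\Omega$, with $p\alpha^2<1$. Both protocols have $m>0$, and (9) gives

$$
K_{(p,A)}=\frac{2p\alpha}{1-p\alpha^2}>\frac{2p\alpha}{1-p^2\alpha^2}=K_{(1,pA)}.
$$

For $K_*$ close enough to $1$, the solution $\alpha$ of $K_{(p,A)}=K_*$ has $K_{(1,pA)}<1$. It does not depend on $\Omega$. Apply Proposition 9 to the first protocol and Proposition 7 to the second. ∎

## VI. Discussion and Conclusions

Equation (8) shows where the equivalence holds and where it breaks. The oscillating part of the splitting depends on $pA$, and its coefficient is exponentially small in the frequency. The mean part depends on $pA^2$, and its coefficient decays only as $\Omega^{-2}$. To leading order, the mean parts for $(p,A)$ and $(1,pA)$ differ by $p(1-p)A^2/(2\Omega^2)$. This is the order of the correction identified in [5], and it is enough to decide between a torus and a strange attractor.

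Consequently, no smallness condition on $A$ and $1-p$ guarantees equivalent dynamics uniformly in the frequency and in the distance to the loop. A frequency of order $\log(1/A)$ already suffices for failure. This agrees with the simulations in [5], which use a moderate frequency, and we claim no failure as $A\to0$ at fixed frequency.

Our statements concern a fixed neighborhood of the loop and amplitudes up to $c\Omega$. They do not exclude other attractors elsewhere. They also require exponentially fine tuning and the thermodynamic limit. Whether the turning of the curve (5) can be observed at moderate frequencies in finite networks remains open.

## Appendix A: Proof of Lemma 6

Use $u=\log y\in[u_0,\log\rho]$ as the independent variable in (6). Then $t'=\Theta$ and $z'=\mathcal Bz$, where $\Theta=1/\Lambda$ and $\mathcal B=B/\Lambda$. Constants in this appendix are independent of $\rho$.

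The eigenvalues in the $d$ direction are $2v^b\pm2\pi\mathrm i r^b$. By (H1), we can therefore choose a Euclidean norm and $1<\nu<\nu_1$ so that the symmetric parts of $\mathcal B$ and $\partial_z(\mathcal Bz)$ are at most $-\nu_1$ in the box. With $E=e^{-\nu(u-u_0)}$,

$$
|z|\le\rho E,\qquad \int(y+|z|)\,du\le2\rho .
$$

Since $\Lambda(0,0,t)$ is constant, all $t$ derivatives of $\Theta$ are $O(y+|z|)$.

Let $(P,Q)$ be a derivative of $(t,z)$ with respect to $t_0$, $z_0$ and possibly $\log\epsilon$. It satisfies

$$
|P'|\le C(y+|z|)|P|+C|Q|+f(u),\qquad |Q|'\le-\nu_1|Q|+C|z||P|+f_0E,
$$

where $f$ and $f_0E$ bound the inhomogeneous terms. Put $S=\sup|P|$. Integrating the second inequality and then the first gives

$$
|Q|\le CE\big(|Q(u_0)|+\rho S+f_0\big),\qquad
|P-P(u_0)|\le C\big(|Q(u_0)|+\rho S+f_0\big)+\int f\,du .
$$

For small $\rho$, the term $C\rho S$ can be absorbed into $S$. There are three cases.

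- For first derivatives in $t_0$ or $z_0$, we have $f=f_0=0$. This gives $\partial_{t_0}\bar t=1+O(\rho)$ and $|\partial_{z_0}\bar t|\le C$.
- For the first derivative in $\log\epsilon$, we have $f=O(\epsilon)$ and $f_0=O(\epsilon\rho)$, with zero initial data. The hypothesis gives $\int f\,du=O(\rho)$, so $P=O(\rho)$.
- At higher orders, induction gives $f_0=O(1)$ and $f=O(y+E+\epsilon)$, where $\epsilon$ occurs only for derivatives involving $\log\epsilon$. Indeed, each term in the $z$ equation contains $z$ or a derivative of $z$. Each term in the $t$ equation contains a derivative of $z$, a factor $\epsilon$, or a pure $t$ derivative of $\Theta$.

In every case $P=O(1)$ and $Q=O(E)$, and $E=(y_0/\rho)^\nu$ at the exit.

Finally, on the exit data we have the identity

$$
\partial_{u_0}=-\Theta\,\partial_{t_0}-(\mathcal Bz_0)\cdot\partial_{z_0},
$$

with coefficients evaluated at the entry point. Since $\Theta=1/\lambda+O(\rho)$ and $|z_0|\le\rho$, this identity and its iterates give the remaining claims. ∎

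## Appendix B: Proof of Lemma 8

We use the monotone bounds and tongue boundaries studied by Boyland [14] and by Epstein, Keen and Tresser [15]. Let $g(\theta)=\theta+\omega-K\cos\theta$ with $K>1$. Its critical points are nondegenerate, and its Schwarzian derivative is negative because

$$
2g'g'''-3(g'')^2=K^2\sin^2\theta-2K\sin\theta-3K^2\le2K(1-K)<0 .
$$

Let $c_+<c_-$ be a local maximum and the next local minimum. Define

$$
g_+(\theta)=\max_{\theta'\le\theta}g(\theta'),\qquad g_-(\theta)=\min_{\theta'\ge\theta}g(\theta').
$$

Modulo $2\pi$, these maps are constant on arcs $[c_+,q_+]$ and $[q_-,c_-]$ respectively, each containing both critical points. Elsewhere they agree with $g$. The endpoints are independent of $\omega$ and continuous in $K\ge1$. The rotation numbers $\operatorname{rot}g_-\le\operatorname{rot}g_+$ are continuous and nondecreasing in $\omega$.

*Choice of parameters.* For $K>1$, the two rotation numbers can coincide only at a rational value. This is due to Block and Franke [16]; see [15, Theorem 3.4.2]. Fix any $K_1>1$, and choose $\omega_1$ at which $\operatorname{rot}g_+$ is irrational. At $(K_1,\omega_1)$ we can then pick rationals with

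$$
\operatorname{rot}g_-<j_-/n_-<j_+/n_+<\operatorname{rot}g_+ .
$$

For each $K\geq 1$, the equation $g_\pm^{n_\pm}(q_\pm)=q_\pm+2\pi j_\pm$ has a unique solution $\omega_\pm(K)$, because its left side increases in $\omega$ with slope at least one. This solution is continuous in $K$.

Comparing rotation numbers gives $\omega_+(K_1)<\omega_1<\omega_-(K_1)$. At $K=1$ we have $g_+=g_-$, so $\omega_-(1)<\omega_+(1)$. The two curves therefore cross at some $(K_*,\omega_*)$ with $1<K_*<K_1$.

At this crossing, let $\mathcal P_\pm$ be the $g_\pm$-cycle of $q_\pm$. A map is injective on a cycle, so $\mathcal P_\pm$ meets the flat arc only at $q_\pm$. It is thus a cycle of $g$ on which $g'>0$, and it contains $g(c_\pm)=g(q_\pm)$. The two cycles are distinct, since their rotation numbers differ.

*Condition 1.* By Singer's theorem [17], a nonrepelling cycle has a critical point in its immediate basin. Such a cycle must be one of $\mathcal P_\pm$, say $\mathcal P_+$, with $c_+$ in that basin.

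The map $g$ permutes the components of the immediate basin, so $c_+$ and $q_+$ lie in the same component. This component contains either $[c_+,q_+]$, which includes $c_-$, or the complementary arc, whose image is the whole circle. In both cases $c_-$ is attracted to $\mathcal P_+$. This is impossible, because $c_-$ lands on $\mathcal P_-$. So all cycles are repelling.

*Condition 2.* Each critical value has derivative $1$ in $\omega$. The continuation of a point of $\mathcal P_\pm$, of period $n$, has derivative $\partial_\omega g^n/(1-(g^n)')$. This is negative, since $g'>0$ on the cycle and $(g^n)'>1$. ∎

## Appendix C: Proof of Proposition 1

We exhibit a Bogdanov–Takens point. Put $R^a=\pi r^a$ and $\tau=\tau^e=\tau^i$. Equilibria satisfy $v^a=-1/R^a$ and

$$
\eta_0^e=G(R^e)-10R^e+3R^i,\qquad \eta_0^i=G(R^i)-12R^e+2R^i,\qquad G(R)=R^2-R^{-2}. \tag{13}
$$

The point $R^e=R^i=1$ corresponds to $(\eta_0^e,\eta_0^i)=(-7,-10)$.

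*Spectrum.* Eliminating the voltages and synaptic variables shows that the characteristic polynomial, in the variable $k$, is proportional to

$$
\chi=\big(H(k,R^e)-10\big)\big(H(k,R^i)+2\big)+36,\qquad
H(k,R)=(1+\tau k)^2\Big[\frac{(k+2/R)^2}{2R}+2R\Big].
$$

At $(1,1)$ we have $\chi=h^2$, where

$$
h=H(k,1)-4=h_1k+h_2k^2+\cdots,\qquad h_1=2+8\tau,\qquad h_2=\tfrac12+4\tau+4\tau^2 .
$$

The polynomial $H(k,1)$ has no zeros with $\operatorname{Re}k\ge0$, and $|H(\mathrm ix,1)|^2=(1+\tau^2x^2)^2(16+x^4/4)$. By the maximum principle for $1/H$, the only zero of $h$ in that half-plane is the simple zero $k=0$.

So zero is a double eigenvalue, and the other six have negative real part. By (13), the kernel is one-dimensional, with $\delta R^i=2\,\delta R^e$.

*Nondegeneracy.* Write $R^a=1+x_a$. To first order in $x$,

$$
\chi=h^2-(1+\tau k)^2\big(4+4k+\tfrac12k^2\big)\big[(x_e+x_i)h+6(x_e-x_i)\big].
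$$

Let $k^2-\mathsf Tk+\mathsf D$ be the factor of $\chi$ that contains the two small eigenvalues. Dividing by $(h/k)^2$ and comparing the coefficients of $1$ and $k$ gives, to first order,

$$
\mathsf D=\frac{24(x_i-x_e)}{h_1^2},\qquad
\mathsf T=\frac{4(x_e+x_i)}{h_1}-\frac{1+4\tau+8\tau^2}{h_1}\,\mathsf D .
$$

These linear forms are independent, so $(\eta_0^e,\eta_0^i)$ unfolds the singularity transversally. Along the kernel direction $(1,2)$, using $1+4\tau+8\tau^2\le h_1^2/4$, we find

$$
\mathsf D'=24/h_1^2>0,\qquad \mathsf T'\ge6/h_1>0 .
$$

In the normal form $\ddot q=\beta_1+\beta_2\dot q+\mathsf aq^2+\mathsf bq\dot q$, these derivatives are $-2\mathsf a$ and $\mathsf b$, up to a common nonzero factor. Hence $\mathsf a\mathsf b<0$.

*The loop.* In this case the Bogdanov–Takens theorem [10, Sec. 7.3; 18, Sec. 8.4] gives fold, Hopf and homoclinic curves with a common tangent. The Hopf curve lies between the other two, and a stable cycle exists between the Hopf and homoclinic curves. The loop has negative saddle quantity and splits with nonzero speed across its curve.

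Near the singular point, $\lambda$ is small, $2v^a$ is close to $-2$, and the other six eigenvalues stay away from the imaginary axis. This proves (H1).

By (13), the common tangent is $\delta\eta_0^i=2\,\delta\eta_0^e$. It is transverse to both parameter axes, which proves (H2) for either forced population.

Finally, on the line $\delta\eta_0^e=0$, equation (13) gives $\delta\eta_0^i=-4x_e^2+O(x_e^3)$. Taking $\eta_0^i$ as the vertical axis, the homoclinic curve thus lies below the fold, and the cycle lies just above the homoclinic curve. Since this curve has positive slope, $\sigma=+1$ for $b=i$ and $\sigma=-1$ for $b=e$. ∎
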